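\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A Simpler Proof of the Margin Trichotomy\\ for Verifying Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of verifying a classification of documents while showing few nonresponsive ones to the requesting party. Bhandari and Shan (2025) proved that this disclosure is governed by the Leave-One-Out dimension. For linear classifiers in $\R^d$ with margin $\gamma$ they found a trichotomy: the dimension is bounded independently of $d$ if $\gamma>1/3$, can be linear in $d$ if $\gamma=1/3$, and can be exponential in $d$ if $\gamma<1/3$.

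We give a short, self-contained proof. Among finitely many unit vectors, the one nearest the centroid stays in the unit ball when it is reflected through the centroid. Evaluating one classifier at this one point gives the sharp upper bound $4\gamma/(3\gamma-1)$, with no matrices or trigonometry. A single greedy construction gives both lower bounds. Since the proof names a document that is safe to withhold, it also yields a large-margin protocol that needs no learning oracle, even in the nonrealizable setting.
\end{abstract}

\section{Introduction}

In legal discovery, a defendant (Alice) must give a plaintiff (Bob) all documents that respond to his request. Bob can check her work by reading some of the documents she calls nonresponsive, but each of these costs her some privacy. \citet{BS} determined how many he must read, in the worst case, when the true labels come from a known class of classifiers. For linear classifiers the answer changes abruptly at margin $1/3$. Above this value a constant number of documents is enough, and below it exponentially many may be needed. This leads to the question we address: \emph{Is there an elementary reason for the threshold $1/3$?}

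Here is the reason. Suppose that a linear functional of norm one is at least $\gamma$ at a unit vector $v$, and at most $-\gamma$ at many other unit vectors. At the centroid $m$ of all these vectors it is then at most about $-\gamma$. At the mirror image $2m-v$ it is therefore at most about $-3\gamma$. If $v$ is the vector nearest to $m$, the mirror image lies in the unit ball, so $3\gamma$ is at most about $1$. Lemma~\ref{lem:centroid} makes this exact in two displayed lines.

\subsection{Model}

We use the model of \citet{DHV}. An \emph{instance} $(X,f)$ is a finite set $X$ of documents, held by Alice, with true labels $f:X\to\{-1,+1\}$. The positive documents are \emph{responsive}. The instance is \emph{realizable} by a class $\calH$ of classifiers on $X$ if $f\in\calH$. A trusted party, Trent, can compute on all documents but cannot label them. Bob can label the documents shown to him, and a court gives the true label of any document referred to it. The following measures are those of \citet{DHSV} and \citet{BS}.

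\begin{definition}[Recall and Nonresponsive Disclosure]
The \emph{recall} of a protocol is the fraction of the responsive documents that a faithful Bob is sure to receive, whatever Alice reports. Its \emph{nonresponsive disclosure} is the largest number of nonresponsive documents shown to Bob or the court when Alice is truthful, whatever Bob does.
\end{definition}

\subsection{Our Results}

The results are stated in terms of the following parameter of \citet{BS}.

\begin{definition}[Leave-One-Out dimension]
Call $C\subseteq X$ a \emph{leave-one-out set} for $\calH$ if, for each $c\in C$, some $h_c\in\calH$ is positive at $c$ and negative on $C\setminus\{c\}$. The \emph{Leave-One-Out dimension} of $\calH$ is the largest size of such a set.
\end{definition}

\textbf{Realizable Setting.}
The worst-case disclosure needed for recall $1$ is within one of the Leave-One-Out dimension (Theorem~\ref{thm:protocol}). We include the proof so that the route from geometry to disclosure is complete. This part is the argument of Bhandari and Shan, shortened by stating it as an invariant.

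\textbf{Linear Classification with Margin.}
Our main contribution is a simpler proof of their trichotomy (Theorem~\ref{thm:trichotomy}). Table~\ref{tab:bounds} shows that nothing is lost in any regime. The proof also simplifies the protocol for $\gamma>1/3$: Trent just keeps discarding the document nearest the centroid (Corollary~\ref{cor:rule}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Margin} & $\gamma>1/3$ & $\gamma=1/3$ & $\gamma<1/3$\\
\hline
\citet{BS} & $\le\frac{2+2\gamma}{3\gamma-1}$ & $\Omega(d)$ & $\exp(\Omega((\frac13-\gamma)^2d))$\\
\hline
Theorem~\ref{thm:trichotomy} & $\le\frac{4\gamma}{3\gamma-1}$ & $\ge 2(d-1)$ & $\ge\exp(\frac98(\frac13-\gamma)^2(d-1))$\\
\hline
\end{tabular}
\caption{Bounds on the worst-case Leave-One-Out dimension at margin $\gamma$ in $\R^d$.}
\label{tab:bounds}
\end{table}

\textbf{Nonrealizable Setting.}
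The same discarding rule works when up to $L$ documents violate the margin condition (Theorem~\ref{thm:robust}). It runs in polynomial time, whereas the protocol of Bhandari and Shan for this setting calls an empirical risk minimization oracle.

\subsection{Related Work}

\citet{BS} prove their upper bound from the $k\times k$ matrix of inner products between $k$ points and their $k$ classifiers. They split it into rank-one terms, attach three angles to each term, and compare its trace with the sum of its entries by a trigonometric inequality and Cauchy--Schwarz. The same configurations occur in contrastive learning. There \citet[Lemma~1]{LCS} compare the average matched and unmatched inner products using Jensen's inequality, and \citet[Theorem~3.4]{BBNP} obtain the threshold $1/3$ with an added bias term.

The sharp constant is not new. \citet{FSSS} used the singular value decomposition to show that the optimal margin for embedding $k$ singletons is $k/(3k-4)$. This gives $k\le4\gamma/(3\gamma-1)$ and shows that the bound is best possible. The shortest earlier derivation that we know, and the closest to ours, is in \citet[Appendix~D]{BBKP}. They prove a general bound on margins in terms of operator norms and apply it to a multiple of $I-\frac2k\mathbf{1}\mathbf{1}^{T}$. Our coefficients form one row of that matrix. What we add is that one explicitly chosen row suffices. The operator norm bound, the computation of the norm and the sum over all $k^2$ pairs are replaced by the fact that a maximum is at least an average. Only one of the $k$ classifiers is used, and this is what gives the discarding rule.

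Our lower bound is assembled from known parts. The lift by one coordinate is the one in \citet{BS}; see also \citet{LCS}. In place of random vectors, a tail inequality and a union bound, we use the classical greedy construction of spherical codes \citep[see][]{Shannon}, with the volume comparison of \citet[Lemma~2.2]{Ball}. Finally, the disclosure bound in Theorem~\ref{thm:protocol} is a close relative of the fact that minimal specifying sets are star sets \citep[Lemma~14]{HY}. No cited result is assumed in our proofs.

\section{Realizable Setting}

Section~\ref{sec:general} relates disclosure to the Leave-One-Out dimension, and Section~\ref{sec:margin} proves the trichotomy. The proof of the trichotomy does not depend on Section~\ref{sec:general}.

\begin{theorem}[Bhandari and Shan, Theorem 2.1]\label{thm:protocol}
Let $\calH$ have Leave-One-Out dimension $k$ on $X$. On every realizable instance $(X,f)$, Algorithm~\ref{alg:protocol} satisfies:
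\begin{enumerate}
\item \textbf{(Recall)} Bob receives every responsive document.
\item \textbf{(Nonresponsive Disclosure)} A truthful Alice discloses at most $k$ nonresponsive documents.
\item \textbf{(Truthfulness)} Against a faithful Bob, no report discloses less than the true one.
\item \textbf{(Efficiency)} It takes $O(|X|)$ steps, counting a call to the realizability oracle as one step.
\end{enumerate}
Moreover, there is $X'\subseteq X$ whose all-negative labeling is realizable and forces disclosure at least $k-1$ in every protocol that has recall $1$ for all realizable labelings of $X'$.
\end{theorem}

\subsection{Protocol for a General Class}\label{sec:general}

\begin{algorithm}[htb]
\caption{The Critical Points Protocol of Bhandari and Shan}
\label{alg:protocol}
\DontPrintSemicolon
Alice gives Trent $X$ and the set $P\subseteq X$ that she reports as responsive\;
Trent sets $M=X\setminus P$\;
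\emph{Pruning:} for each $x\in X\setminus P$ in turn, Trent asks the oracle whether some $h\in\calH$ is positive on $P\cup\{x\}$ and negative on $M\setminus\{x\}$. If not, he deletes $x$ from $M$\;
Bob receives and labels $P\cup M$, and the court rules wherever he contradicts Alice\;
If the court overturns one of Alice's labels, Bob receives all of $X$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:protocol}]
\emph{Recall and truthfulness.} If $P$ contains a nonresponsive document, Bob sees it. Otherwise \emph{pruning never deletes the last responsive point of $M$}, because $h=f$ passes the test for that point. So if Alice hides responsive documents, Bob sees one of them. Hence every false report discloses all of $X$, while the true report puts every responsive document in $P$. This proves (1) and (3).

\emph{Disclosure and efficiency.} Each surviving point passed its test, and $M$ only shrank afterwards. So the final $M$ is a leave-one-out set, and $|M|\le k$. The court never overturns a true report, which gives (2). Each point is tested at most once, which gives (4).

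\emph{Lower bound.} If $k=0$, take $X'=\varnothing$. Otherwise take a leave-one-out set $C$ of size $k$ and a point $c\in C$, and put $X'=C\setminus\{c\}$. Then $h_c$ is negative on $X'$. Suppose that a faithful run on these labels leaves some $x\in X'$ unseen by Bob and the court. On $X'$, the labels $h_x$ differ from $h_c$ only at $x$. So the same run occurs when the truth is $h_x$ and Alice acts as before, and Bob misses the responsive document $x$.
\end{proof}

\subsection{The Trichotomy for Linear Classifiers with Margin}\label{sec:margin}

From now on $X\subset\R^d\setminus\{0\}$, and we write $\bar x=x/\|x\|$.

\begin{definition}
For $\gamma\in[0,1]$, the class $\calH_\gamma(X)$ consists of the classifiers $x\mapsto\operatorname{sign}\inner{w}{x}$ with $\|w\|=1$ and $|\inner{w}{\bar x}|\ge\gamma$ for all $x\in X$.
\end{definition}

The next statement contains Theorem~2.3 of \citet{BS}.

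\begin{theorem}\label{thm:trichotomy}
Let $k$ be the Leave-One-Out dimension of $\calH_\gamma(X)$.
\begin{enumerate}
\item If $\gamma>1/3$, then for every $X$,
\[
k\le\frac{4\gamma}{3\gamma-1}\le\frac{2+2\gamma}{3\gamma-1}.
\]
\item If $\gamma\le1/3$ and $d\ge2$, then for some finite $X\subset\R^d$,
\[
k\ge\max\Big\{2(d-1),\ \exp\big(\tfrac98(\tfrac13-\gamma)^2(d-1)\big)\Big\}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:protocol} turns both parts into bounds on disclosure. For large margins, our proof also lets Trent replace the pruning step of Algorithm~\ref{alg:protocol} by the following rule.

\begin{quote}
\textbf{Centroid rule with budget $K$.} While $|M|>K$, compute $m=\frac1{|M|}\sum_{x\in M}\bar x$ and delete a point $x\in M$ that maximizes $\inner{\bar x}{m}$.
\end{quote}

\begin{corollary}\label{cor:rule}
Let $\gamma>1/3$ and let $(X,f)$ be realizable by $\calH_\gamma(X)$. With the centroid rule and $K=4\gamma/(3\gamma-1)$, the protocol is truthful, has recall $1$, and has nonresponsive disclosure at most $K$. It uses $O(d|X|^2)$ arithmetic operations and no oracle.
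\end{corollary}

The upper bound and the corollary both come from the following lemma.

\begin{lemma}[Reflection Through the Centroid]\label{lem:centroid}
Let $v_1,\dots,v_k$ be unit vectors with centroid $m$, where $k\ge2$ and $v_1$ maximizes $\inner{v_i}{m}$. If a unit vector $w$ has $\inner{w}{v_1}\ge\gamma$ and $\inner{w}{v_j}\le-\gamma$ for all $j\ge2$, then $(3\gamma-1)k\le4\gamma$.
\end{lemma}

\begin{proof}
The numbers $\inner{v_i}{m}$ have average $\|m\|^2$, so $\inner{v_1}{m}\ge\|m\|^2$ and
\[
\|v_1-2m\|^2=1-4\inner{v_1}{m}+4\|m\|^2\le1.
\]
Hence, for every unit vector $w$,
\begin{equation}\label{eq:key}
k\ \ge\ k\inner{w}{v_1-2m}\ =\ (k-2)\inner{w}{v_1}-2\sum_{j\ge2}\inner{w}{v_j}.
\end{equation}
For the given $w$, the right side is at least $(k-2)\gamma+2(k-1)\gamma=3k\gamma-4\gamma$.
\end{proof}

The lower bounds use a standard packing fact, whose short proof is in Appendix~\ref{apx:packing}.

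\begin{lemma}[Greedy Packing]\label{lem:packing}
For $n\ge1$ and $0\le\beta\le1/2$, there is a finite set $U$ of at least $\max\{2n,e^{\beta^2n/2}\}$ unit vectors in $\R^n$ whose pairwise inner products are at most $\beta$ and less than $1/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:trichotomy}]
(1) The bound exceeds $1$, so it suffices to consider a finite leave-one-out set with at least two points. Apply Lemma~\ref{lem:centroid} to its normalized points, taking for $w$ the weight vector of the classifier that singles out $v_1$.

(2) Take $U$ from Lemma~\ref{lem:packing} with $n=d-1$ and $\beta=(1-3\gamma)/2$. For $u\in U$, define the unit vectors $x_u=(\sqrt2\,u,\,1)/\sqrt3$ and $w_u=(\sqrt2\,u,\,-1)/\sqrt3$ in $\R^d$. Then
\[
\inner{w_u}{x_{u'}}=\frac{2\inner{u}{u'}-1}{3}.
\]
If $u'=u$, this equals $1/3\ge\gamma$. Otherwise it is negative and at most $(2\beta-1)/3=-\gamma$. So $X=\{x_u:u\in U\}$ is itself a leave-one-out set for $\calH_\gamma(X)$. It has the stated size because $\beta^2/2=\frac98(\frac13-\gamma)^2$.
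\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rule}]
The rule acts only when $|M|>K>1$. If it deleted the last responsive point of $M$, then Lemma~\ref{lem:centroid}, applied with the true classifier, would give $|M|\le K$. So it never does, and recall and truthfulness follow as in Theorem~\ref{thm:protocol}. At the end $|M|\le K$. There are at most $|X|$ deletions, each costing $O(d|X|)$ operations.
\end{proof}

\section{Nonrealizable Setting}

We now allow a few documents to violate the margin condition. Only the budget changes.

\begin{theorem}\label{thm:robust}
Let $1/3<\gamma\le1$, and let $(X,f)$ have $n^+\ge1$ responsive documents. Suppose that some unit vector $w$ satisfies $f(x)\inner{w}{\bar x}\ge\gamma$ for all but at most $L$ points $x\in X$. Run Algorithm~\ref{alg:protocol} with the centroid rule and
\[
K=\frac{4\gamma+2L(1+\gamma)}{3\gamma-1}.
\]
\begin{enumerate}
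\item \textbf{(Recall)} Bob misses at most $L$ responsive documents, so the recall is at least $1-L/n^+$.
\item \textbf{(Nonresponsive Disclosure)} A truthful Alice discloses at most $K$ nonresponsive documents.
\item \textbf{(Efficiency)} Trent uses $O(d|X|^2)$ arithmetic operations and no oracle.
\end{enumerate}
\end{theorem}

The budget $K$ is at most the bound $(2+2L)(1+\gamma)/(3\gamma-1)$ of \citet[Section~3]{BS}.

\begin{proof}
Parts (2) and (3) hold as before. For (1), call $x$ \emph{good} if $f(x)\inner{w}{\bar x}\ge\gamma$. Suppose that the rule deletes the last good responsive point of $M$, at a time when $|M|=k>K>1$. List the normalized points of $M$ as $v_1,\dots,v_k$, with the deleted point first. Then $\inner{w}{v_1}\ge\gamma$. All other values $\inner{w}{v_j}$ are at most $-\gamma$, except for at most $L$ of them, which are at most $1$. So \eqref{eq:key} gives
\[
k\ge(3k-4)\gamma-2L(1+\gamma),
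\]
that is, $k\le K$, a contradiction. Thus, if Alice hides a good responsive document, Bob sees one and receives all of $X$. If she does not, $P$ contains all but at most $L$ responsive documents.
\end{proof}

\section{Conclusion}

The threshold $1/3$ can be read off from one point and one classifier, by reflecting the point nearest the centroid through the centroid. That point is found without knowing any labels, so the proof is also a protocol. The centroid rule meets the worst-case bound, but it does not stop early on point sets whose Leave-One-Out dimension is smaller. It would be interesting to find an equally simple rule that does.

\begin{thebibliography}{99}

\bibitem[Ball(1997)]{Ball}
K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, MSRI Publications 31, Cambridge University Press, 1997.

\bibitem[Bangachev et~al.(2025)]{BBNP}
K.~Bangachev, G.~Bresler, I.~Noman, and Y.~Polyanskiy. Global minimizers of sigmoid contrastive loss. In \emph{NeurIPS}, 2025. arXiv:2509.18552.

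\bibitem[Bangachev et~al.(2026)]{BBKP}
K.~Bangachev, G.~Bresler, J.~Kogan, and Y.~Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

\bibitem[Bhandari and Shan(2025)]{BS}
S.~Bhandari and L.~Shan. Verifying classification with limited disclosure. arXiv:2502.16352, 2025.

\bibitem[Dong et~al.(2022)]{DHV}
J.~Dong, J.~Hartline, and A.~Vijayaraghavan. Classification protocols with minimal disclosure. In \emph{ACM Symposium on Computer Science and Law}, 2022.

\bibitem[Dong et~al.(2024)]{DHSV}
J.~Dong, J.~Hartline, L.~Shan, and A.~Vijayaraghavan. Error-tolerant e-discovery protocols. In \emph{ACM Symposium on Computer Science and Law}, 2024.

\bibitem[Forster et~al.(2003)]{FSSS}
J.~Forster, N.~Schmitt, H.~U. Simon, and T.~Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. \emph{Machine Learning}, 51:263--281, 2003.

\bibitem[Hanneke and Yang(2015)]{HY}
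S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{Journal of Machine Learning Research}, 16, 2015. arXiv:1410.0996.

\bibitem[Lee et~al.(2024)]{LCS}
C.~Lee, J.~Chang, and J.~Sohn. Analysis of using sigmoid loss for contrastive learning. In \emph{AISTATS}, 2024. arXiv:2402.12613.

\bibitem[Shannon(1959)]{Shannon}
C.~E. Shannon. Probability of error for optimal codes in a Gaussian channel. \emph{Bell System Technical Journal}, 38:611--656, 1959.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:packing}}\label{apx:packing}

\begin{proof}
Start with $U=\{\pm e_1,\dots,\pm e_n\}$. While some unit vector $y$ has $\inner{y}{u}<\beta$ for all $u\in U$, add it to $U$. The pairwise inner products are as required. In particular the points are more than distance $1$ apart, so the process stops by compactness of the sphere.

Now every unit vector $y$ has $\inner{y}{u}\ge\beta$ for some $u\in U$, and then
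\[
\|y-\beta u\|^2=1-2\beta\inner{y}{u}+\beta^2\le1-\beta^2.
\]
So the closed balls of radius $\sqrt{1-\beta^2}$ around the points $\beta u$ cover the unit sphere. Each contains the origin, since $\beta\le1/2$, so by convexity they cover the unit ball. Comparing volumes gives $|U|\ge(1-\beta^2)^{-n/2}\ge e^{\beta^2n/2}$.
\end{proof}

\end{document}
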